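# THE WORST-CASE REGRET EXPONENT, ABOVE A CRITICAL RATE, IN THE k-EXTENDED SEQUENCE COMPOUND DECISION PROBLEM WITH SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the finite state sequence compound decision problem when the order $k$ of the extended envelope grows with the number $N$ of components, so that $(\log N)/k\to r$. For linearly independent observation distributions, any compact risk set and every $q\ge0$, the minimax regret is at most $N(\kappa_q^k/N)^{1/(q+2)}$, apart from powers of $k$ and $\log N$. The constants $\kappa_q$ are computed from a single observation, through singular values for $q<2$ and Rényi capacities for $q\ge2$.

Suppose that the noise is symmetric on a finite alphabet and that the risk set has two Bayes points versus the uniform prior. Then the best of these bounds gives the exact exponent of the regret for every $r$ above an explicit critical rate. As $k$ increases, the square root law gives way to a curved regime and then to an $N^{3/4}$ law. Between the Shannon capacity $C$ and the critical rate, the power of $N$ is determined only to within $0.023$. For arbitrary observation distributions with dispersion $V>0$, under a nondegeneracy condition on the risk set, the exponent of the average regret is asymptotic to $(r-C)^2/2V$ as $r\downarrow C$.

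## 0. INTRODUCTION

In the compound decision problem of Robbins (1951), the total risk over $N$ repetitions of a component problem is compared with that of the best fixed rule. Hannan (1957) met this standard to within $O(N^{1/2})$ in sequential play. Johns (1967) and Gilliland and Hannan (1969) studied the more demanding $k$-extended standard, in which the comparison rule may consult the preceding $k-1$ observations.

Vardeman (1975) treated $m$ states, linearly independent observation distributions and an arbitrary bounded risk set. With its constants optimized, his bound on the regret has order $\tau_k(km^kN)^{1/2}$, where $\tau_k\ge1$ measures the size of an unbiased estimator. With perfect information he obtained $(m^kN)^{1/2}$. For a finite observation alphabet $\mathfrak X$, the methods of Weissman and Merhav (2001) and Weissman et al. (2007) give $(|\mathfrak X|^kN)^{1/2}$. Viswanathan and Ordentlich (2009) proved lower bounds of the form $c^kN^{1/2}$ in the related denoising problem.

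Since the standard improves with $k$, one wants to let $k$ grow with $N$ and to know the cost of doing so. The upper bounds just quoted say nothing once $m^k\ge N$. We show that they can cease to be sharp well before that point. For symmetric noise and the least favorable risk sets, we find what replaces them up to a critical order.

For an example, let an arbitrary binary sequence be predicted under zero-one loss from observations that are flipped independently with probability $1/4$. Let $k\sim c\log_2N$ and let $H_2$ be the binary entropy in bits. Up to a factor $N^{o(1)}$, the minimax regret is as follows.

| Range of $c$ | Minimax regret |
|---|---|
| $0<c\le 1/2$ | $(2^kN)^{1/2}$ |
| $1/2\le c\le0.891\ldots$ | $N^{1-cw}$, where $w\in[\frac15,\frac12]$ solves $H_2(w)+2w=1/c$ |
| $0.891\ldots\le c\le1.351\ldots$ | $N^{3/4}(5/4)^{k/4}$ |

For $1.351\ldots<c<5.298\ldots$ the regret is still polynomially smaller than $N$, but we do not obtain its exact exponent. For $c>5.298\ldots$ it has order $N$.

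In §1 the problem and the constants $\kappa_q$ are described. Section 2 contains a procedure and a bound on its regret that require neither symmetry nor smoothness of the risk set. No claim of computational efficiency is made. In §3 a lower bound is derived from singular functions, and it is seen to match the upper bound in certain asymmetric problems as well. In §4 a second lower bound is derived from a random code, and the main result, Theorem 4, is proved. Section 5 treats arbitrary observation distributions near capacity. The appendix contains an information inequality used in §4.

The covering argument uses Maurey's sampling method in the manner of Carl (1985) and Carl and Pajor (1988). The constants $\kappa_q$ for $q\ge2$ go back to Arimoto (1973). Approximation of an output distribution by a random code was studied by Han and Verdú (1993) and Hayashi (2006), and the function $L$ of §4 is the soft covering exponent of Yagli and Cuff (2019). Section 3 combines a hypercube of the kind used by Assouad (1983) with a change of density like that of Lewis (1978). Romanov, Bendory and Ordentlich (2022) found a transition at capacity in a different learning problem, the estimation of the centers of a Gaussian mixture.

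Logarithms are natural. The inner product of vectors $w$ and $s$ is written $ws$, and a state is identified with the corresponding unit vector. Products of copies of a measure or density are written $\mu^n$, $p^n$, $g^n$. Mutual information is denoted by $I$. From now on $c$ denotes a positive constant, independent of $N$ and $k$, whose value may change.

## 1. THE k-EXTENDED PROBLEM AND ITS CONSTANTS

### 1.1. The sequence compound problem.

Let $\Theta=\{1,\dots,m\}$ with $m\ge2$, and let $P_1,\dots,P_m$ be linearly independent probabilities on a measurable space $\mathfrak X$. Let $\mu$ be their average, let $f_\theta\le m$ be their $\mu$-densities, and put $f_w=\sum w_\theta f_\theta$ for $w\in R^m$. With $f$ the column vector of densities, $t=(\int ff'd\mu)^{-1}f$ satisfies
$$\int t\,dP_\theta=\theta,\qquad \tau=\sup\|t\|_1<\infty .$$

The risk set $S\subset[0,1]^m$ is compact and nonempty. Let $\Psi(w)=\min_{s\in S}ws$, and let $\sigma(w)$ be a Borel choice of minimizer. Any minimizer is called Bayes versus $w$.

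Put $n=k-1$. The states $\theta_{1-n},\dots,\theta_N$ are arbitrary and nonrandom, and the observations $X_\alpha\sim P_{\theta_\alpha}$ are independent. A procedure chooses $s_\alpha\in S$ from the observations preceding $X_\alpha$ and an independent randomization. As in Vardeman (1975), any use of $X_\alpha$ itself is already represented in $S$.

Write $u_\alpha=(\theta_{\alpha-n},\dots,\theta_{\alpha-1})$ and $Y_\alpha=(X_{\alpha-n},\dots,X_{\alpha-1})$. For a word $u$, let $f_u$ be the corresponding product density. The rule $s_\alpha=s^*(Y_\alpha)$ has total risk $\int bs^*d\mu^n$, where
$$b(y)=\sum_{\alpha=1}^Nf_{u_\alpha}(y)\,\theta_\alpha .$$
Minimizing over all measurable $s^*$ gives the $k$-extended envelope $\int\Psi(b)\,d\mu^n$. The minimax regret is
$$R_{N,k}=\inf_{\text{procedures}}\ \max_{\text{states}}\Big\{\sum_{\alpha=1}^NE\,\theta_\alpha s_\alpha-\int\Psi(b)\,d\mu^n\Big\}.\tag{1}$$

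Put $\mathcal E_{N,k}=k^{-1}\log(N/R_{N,k})$. A limit *along rate* $r\in(0,\infty)$ is one in which $k\to\infty$ and $(\log N)/k\to r$, with $S$ and the $P_\theta$ fixed. If $\mathcal E_{N,k}\to\mathcal E$ along rate $r$, then $R_{N,k}=N^{1-\mathcal E/r+o(1)}$.

### 1.2. The constants $\kappa_q$.

Let $p$ be a probability on $\Theta$. Let $g$ be a positive probability density with $\int f_\theta^2/g\,d\mu<\infty$ for each $\theta$. Define $A:L_2(p)\to L_2(g)$ by
$$A\varphi=\sum_\theta p_\theta\varphi(\theta)f_\theta/g .$$
Denote its nonzero singular values by $\rho_j=\rho_j(p,g)$. Choose real orthonormal systems $\varphi_j$ and $\psi_j$ with $A\varphi_j=\rho_j\psi_j$. For a word $J$ of indices, the products $\rho_J,\varphi_J,\psi_J$ form the singular system of the corresponding tensor power of $A$.

Set $\kappa_0=m$ and
$$\kappa_q=\begin{cases}\displaystyle\inf_g\max_p\sum_j\rho_j(p,g)^q,&0<q<2,\\[2mm]\displaystyle\Big[\max_p\int\Big(\sum_\theta p_\theta f_\theta^\lambda\Big)^{1/\lambda}d\mu\Big]^q,\quad\lambda=\frac q{q-1},&q\ge2.\end{cases}\tag{2}$$
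These numbers are finite and at least $1$. For $q\ge2$, $\log\kappa_q$ is the Rényi capacity of order $\lambda$. Define
$$\mathcal E(r)=\sup_{q\ge0}\frac{r-\log\kappa_q}{q+2}.\tag{3}$$
The Shannon capacity $C$ is the maximum over $p$ of $I(\theta;X)$, where $\theta\sim p$ and $X\sim P_\theta$.

## 2. A BOUND ON THE REGRET FOR ARBITRARY RISK SETS

### 2.1. Two lemmas.

The first lemma is the usual reduction to prediction with estimated losses, as in Weissman et al. (2007).

**Lemma 1.** For any finite class $\mathcal H$ of measurable maps $\mathfrak X^n\to S$, there is a procedure whose total risk, for every state sequence, is at most
$$\min_{s^*\in\mathcal H}\int bs^*d\mu^n+\tau(2N\log|\mathcal H|)^{1/2}.$$

**Proof.** Charge $s^*$ the loss $t(X_\alpha)s^*(Y_\alpha)\in[-\tau,\tau]$ at stage $\alpha$, and select among the rules by exponential weights. For every sequence of losses in $[-\tau,\tau]$, the total loss averaged over the selections exceeds that of the best rule by at most $\tau(2N\log|\mathcal H|)^{1/2}$ (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). Take expectations, noting that $t(X_\alpha)$ is independent of the past and has mean $\theta_\alpha$. ∎

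Let $\mathcal K$ be the set of functions $\sum_{u\in\Theta^n}a_uf_u$ with $a_u\ge0$ and $\sum a_u\le1$.

**Lemma 2.** For $q\ge0$ and $0<\varepsilon\le\frac12$, the set $\mathcal K$ has an $\varepsilon$-net in $L_1(\mu^n)$ whose cardinality has logarithm at most
$$ck^c\kappa_q^n\varepsilon^{-q}\log(1/\varepsilon),$$
where $c$ depends only on $m$ and $q$.

**Proof.** For $q=0$, use the volume bound for the unit ball of an $m^n$-dimensional normed space.

For $F=\sum a_uf_u$, let $\hat F$ be the average of $M$ independent functions, each equal to $f_u$ with probability $a_u$ and to $0$ with the remaining probability. There are at most $(m^n+1)^M$ possible values of $\hat F$.

Suppose $q\ge2$, so that $1<\lambda\le2$. Symmetrization, the inequality $\|\cdot\|_2\le\|\cdot\|_\lambda$ for vectors, and Jensen's inequality give
$$E|F(y)-\hat F(y)|\le2M^{-1/q}\Big(\sum_ua_uf_u(y)^\lambda\Big)^{1/\lambda}.$$
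By (2), $\int(\sum w_\theta f_\theta^\lambda)^{1/\lambda}d\mu\le\kappa_q^{1/q}(\sum w_\theta)^{1/\lambda}$ for all $w\ge0$. Integrating one coordinate at a time gives $E\|F-\hat F\|_1\le2(\kappa_q^n/M)^{1/q}$. It suffices to take $M=\lceil(2/\varepsilon)^q\kappa_q^n\rceil$.

Suppose $0<q<2$. Choose $g$ for which the maximum in (2) is at most $\kappa=(1+1/k)\kappa_q$. The words in $\Theta^n$ have at most $k^m$ types, that is, empirical distributions. The words of type $p$ have total $p^n$-probability at least $k^{-m}$. Put $\eta=\varepsilon/(2k^m)$. It is enough to cover, to within $2\eta$, those $F$ whose weights are carried by a single type $p$.

In $L_2(g^n)$, let $\Pi$ be the projection onto the span of the $\psi_J$ with $\rho_J>\eta$. Its rank $D$ is at most $\kappa^n\eta^{-q}$. With $x_u=f_u/g^n$,
$$\sum_up^n(u)\|(1-\Pi)x_u\|_2^2=\sum_{\rho_J\le\eta}\rho_J^2\le\kappa^n\eta^{2-q}.$$
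Since $\Pi$ commutes with permutations of the coordinates, the norm on the left is the same for all words of a given type. Thus every word of type $p$ satisfies
$$\|(1-\Pi)x_u\|_2^2\le k^m\kappa^n\eta^{2-q}.$$

Take $M=\lceil k^m\kappa^n\eta^{-q}\rceil$. By the variance of an average, for some value of $\hat F$ the function $x=(F-\hat F)/g^n$ satisfies $\|(1-\Pi)x\|_2\le\eta$. In $L_1(g^n)$, therefore, $x$ is within $\eta$ of $\Pi x$, and $\Pi x$ has norm at most $3$. The $L_1(g^n)$ ball of radius $3$ in the range of $\Pi$ has an $\eta$-net with at most $(1+6/\eta)^D$ points.

We have obtained a $2\eta$-net with at most $(m^n+1)^M(1+6/\eta)^D$ points for each type. Since $\kappa^n\le e\kappa_q^n$, the lemma follows. ∎

### 2.2. Definition of the procedure.

Fix $q$ and put $\varepsilon=(\kappa_q^k/N)^{1/(q+2)}$. If $\varepsilon>\frac12$, use any procedure. Otherwise let $\mathcal H$ consist of the rules $\sigma(\hat b(\cdot))$, where each of the $m$ coordinates of $\hat b/N$ belongs to the net of Lemma 2. Apply Lemma 1 to $\mathcal H$.

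### 2.3. A bound for its regret.

**Theorem 1.** For every $q\ge0$ there is a $c$, depending only on $m$, $q$ and $\tau$, such that for all compact $S\subset[0,1]^m$, $k\ge1$ and $N\ge3$,
$$R_{N,k}\le c(k\log N)^c\,N\big(\kappa_q^k/N\big)^{1/(q+2)}.\tag{4}$$
In particular, $\liminf\mathcal E_{N,k}\ge\mathcal E(r)$ along rate $r$.

**Proof.** The case $\varepsilon>\frac12$ is trivial. Otherwise, note that the coordinates of $b/N$ belong to $\mathcal K$ and that
$$b\sigma(\hat b)-\Psi(b)\le(b-\hat b)\big(\sigma(\hat b)-\sigma(b)\big)\le\|b-\hat b\|_1$$
pointwise. Some rule in $\mathcal H$ is therefore within $mN\varepsilon$ of the envelope. Lemmas 1 and 2 now give (4), because $(N\kappa_q^k\varepsilon^{-q})^{1/2}=N\varepsilon$ and $\varepsilon\ge N^{-1/2}$. ∎

## 3. A LOWER BOUND FROM SINGULAR FUNCTIONS

All our lower bounds are obtained by averaging the expression in braces in (1) over a distribution on state sequences. The procedure may take advantage of the position of a component in the sequence, while the comparison rule cannot. The distribution must prevent this from outweighing a regret that is exponentially small in $k$ per component.

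### 3.1. Balanced pairs.

Suppose that all $p_\theta>0$, so that $A$ has $m$ nonzero singular values. For $q\ge0$ put
$$w_j=\frac{\rho_j^q}{\sum_i\rho_i^q},\quad a_q=-\sum_jw_j\log\rho_j,\quad h_q=-\sum_jw_j\log w_j,\quad r_q=h_q+2a_q .$$
Then
$$\log\sum_j\rho_j^q=h_q-qa_q.\tag{5}$$
Call $(p,g)$ *balanced at $q$* if
$$\sum_jw_j\varphi_j^2=1\ \text{ on }\Theta,\qquad\sum_jw_j\psi_j^2=1\ \text{ a.e. on }\mathfrak X.\tag{6}$$

### 3.2. The lower bound.

**Theorem 2.** Suppose that $(p,g)$ is balanced at $q$ and that $g=f_{p'}$ for some probability $p'$. Suppose that $S$ contains distinct points $s^0,s^1$, each of which is Bayes versus both $p$ and $p'$. Then, for all sufficiently large $k$ and all $N\ge k$,
$$R_{N,k}\ge k^{-c}\min\big\{Ne^{-ka_q},\ (Ne^{kh_q})^{1/2}\big\}.\tag{7}$$

**Proof.** Put $v=s^0-s^1$, $\bar s=(s^0+s^1)/2$ and $z_\theta=p_\theta v_\theta$. Then $\sum z_\theta=pv=0$, $|z_\theta|\le p_\theta$ and $zv>0$.

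Choose integers $n_j\ge0$ with sum $n$ and $|n_j-nw_j|\le1$. Let $\mathcal J$ be the set of words in which each index $j$ occurs $n_j$ times, and let $D=|\mathcal J|$. On $\mathcal J$ the products $\rho_J$ and $w_J$ are constant. Write $\varepsilon=\rho_J$ and $\Lambda=1/(Dw_J)$. By the choice of the $n_j$ and Stirling's formula,
$$\varepsilon\ge ce^{-ka_q},\qquad D\ge k^{-c}e^{kh_q},\qquad1\le\Lambda=O(k^m).$$
Taking products in (6) gives
$$\sum_{\mathcal J}\varphi_J^2\le\Lambda D,\qquad\sum_{\mathcal J}\psi_J^2\le\Lambda D.\tag{8}$$

Let $\xi_J$, $J\in\mathcal J$, be independent fair signs, and put
$$\gamma=\frac1{k\sqrt\Lambda}\min\Big\{1,\Big(\frac D{N\varepsilon^2}\Big)^{1/2}\Big\},\qquad\chi=\frac\gamma{\sqrt D}\sum_{\mathcal J}\xi_J\varphi_J .$$
If $\max_u|\chi(u)|>1$, replace $\chi$ by $0$. By (8) and Hoeffding's inequality, this exceptional event has probability $\omega\le2m^ne^{-k^2/2}$. Put $H=A^{\otimes n}\chi$. Outside the exceptional event, $H=\gamma\varepsilon D^{-1/2}\sum\xi_J\psi_J$.

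Divide the first $Tk$ components into $T=\lfloor N/k\rfloor$ blocks of length $k$. Given $\xi$, generate the blocks independently, using a fair coin for each:

- On heads, draw the first $n$ states $u$ from $p^n$ and the last state from $p+\chi(u)z$.
- On tails, draw $u$ from $(p')^n$ and the last state from $p$.

Draw all remaining states independently from $p$. The envelope is at most the risk of the rule that uses $s^1$ where $H\ge0$ and $s^0$ elsewhere.

Consider a component that does not end a block. Given $\xi$, the coins and the past, its state has law $p$ or $p'$. The comparison rule is Bayes in either case, so no procedure has smaller expected risk at this component.

At the end of a block, the joint density of the window and the state, given $\xi$, is the vector
$$\tfrac12(f_p^n+g^n)\,p+\tfrac12g^nHz.\tag{9}$$
The distribution of $H$ is symmetric about $0$. The comparison rule, which equals $\bar s-\frac12\operatorname{sign}(H)v$, therefore has expected risk
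$$\Psi(p)-\tfrac14\,zv\,E\int|H|g^nd\mu^n .$$
Khinchin's inequality, (8) and $\int\sum_{\mathcal J}\psi_J^2g^nd\mu^n=D$ give
$$E\int|H|g^nd\mu^n\ge\gamma\varepsilon\big[(2\Lambda)^{-1/2}-\omega^{1/2}\big].\tag{10}$$

Let $\mathcal D$ denote the observations before this block. By (9), any procedure has expected risk at least
$$\Psi(p)-\tfrac12E\int\big|E[H\mid\mathcal D]\big|\,g^nd\mu^n$$
at the end of the block.

Compare the law of the observations of one block with their law when $\chi=0$. By (9) and $|f_z|\le f_p$, the chi-square divergence is at most $\int H^2g^nd\mu^n\le\gamma^2\varepsilon^2$. Hence
$$I(\xi;\mathcal D)\le T\gamma^2\varepsilon^2\le D/(k^3\Lambda).$$
The independence of the signs and Pinsker's inequality give $\sum_JE(E[\xi_J\mid\mathcal D])^2\le2I(\xi;\mathcal D)$. By orthonormality of the $\psi_J$,
$$E\int\big|E[H\mid\mathcal D]\big|\,g^nd\mu^n\le\gamma\varepsilon\big[(2/(k^3\Lambda))^{1/2}+\omega^{1/2}\big].\tag{11}$$
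For large $k$, (11) is negligible beside (10). Summing over the blocks gives $R_{N,k}\ge cT\gamma\varepsilon\Lambda^{-1/2}$, which implies (7). ∎

Since $R_{N,k}\le N$, the theorem forces $a_q\ge0$, and so $r_q>0$.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that $\kappa_q\le\sum\rho_j^q$. This is automatic if $q<2$. Then $\kappa_q=\sum\rho_j^q$, and along rate $r_q$,
$$\mathcal E_{N,k}\to\mathcal E(r_q)=a_q .$$
If $q=0$, then $\mathcal E_{N,k}\to\mathcal E(r)=\frac12(r-\log m)$ along every rate $r\ge r_0$.

**Proof.** For $0<q<2$ and fixed $g$, the function $\sum\rho_j^q=\operatorname{tr}(AA^*)^{q/2}$ is concave in $p$, because $AA^*$ is linear in $p$. Its derivative in $p_\theta$ is $\frac q2\sum\rho_j^q\varphi_j(\theta)^2$, which by (6) does not depend on $\theta$. Thus $p$ is a maximizer and $\kappa_q\le\sum\rho_j^q$. For $q=0$ both sides equal $m$.

By (5) and Theorems 1 and 2,
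$$a_q\le\frac{r_q-\log\kappa_q}{q+2}\le\mathcal E(r_q)\le\liminf\mathcal E_{N,k}\le\limsup\mathcal E_{N,k}\le a_q .$$
For $q=0$ and $r\ge r_0$, (7) gives $\limsup\mathcal E_{N,k}\le\frac12(r-\log m)$, and Theorem 1 gives the rest. ∎

### 3.3. A comment on asymmetric families.

The hypotheses of Corollary 1 can be met on an open set of families. Suppose that $|\mathfrak X|=m\ge3$ and that the uniform distribution is interior to the convex hull of the $P_\theta$. Let $W=(P_\theta\{x\})$ have condition number $\chi_0$. Write $Q$ for the probability vector with density $g$, and put
$$B=\operatorname{diag}(p)^{1/2}\,W\operatorname{diag}(Q)^{-1/2}.$$
Condition (6) says that $p$ and $Q$ are the diagonals of $(BB')^{q/2}$ and $(B'B)^{q/2}$, divided by their common trace.

For $0\le q<1$ put $\ell=\chi_0^{q/(1-q)}$. Consider the compact convex set of pairs $(p,Q)$ in which each vector has largest entry at most $\ell$ times its smallest. On this set $B$ has condition number at most $\chi_0\ell$, so each of the two diagonals has ratio at most $(\chi_0\ell)^q=\ell$. Brouwer's theorem supplies a balanced pair.

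For small $q$, $Q$ is close to uniform and is therefore a mixture of the $P_\theta$, with weights $p'$ say. Since $m\ge3$, there is a two-point risk set whose difference vector is orthogonal to $p$ and $p'$. For this risk set Theorem 1 has the exact exponent along rate $r_q$.

## 4. THE EXPONENT FOR SYMMETRIC NOISE

### 4.1. Assumptions and the critical rate.

Call the family *symmetric* if $\mathfrak X$ is finite and a group acts transitively on both $\Theta$ and $\mathfrak X$, preserving the probabilities $P_\theta\{x\}$. Additive noise on a finite group is an example. Throughout this section we assume:

(S) The family is symmetric, and $S$ has two distinct Bayes points $s^0,s^1$ versus the uniform prior $p$.

Here $\mu$ is uniform. Take $g=f_p=1$, so that $A$ is a conditional expectation and $\max\rho_j=1$. The two sums in (6) are invariant under the group and have mean $1$. Hence $(p,1)$ is balanced at every $q\ge0$, and Theorem 2 applies with $p'=p$.

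Let $Z=f_\theta(x)$ with $\theta$ and $x$ independent and uniform. Its law is unchanged if either argument is held fixed. Put
$$K(\zeta)=(1-\zeta)\log EZ^{1/(1-\zeta)},\qquad L(x)=\max_{0\le\zeta\le1/2}\{\zeta x-K(\zeta)\}.$$
The function $K$ is convex, with $K(0)=0$ and $K'(0)=C$. Thus $L$ is nondecreasing, has Lipschitz constant $\frac12$, and is positive exactly when $x>C$.

By Jensen's inequality, for $q\ge2$ the maximum in (2) is attained at the uniform prior. Therefore $\log\kappa_q=qK(1/q)$, and in particular $\kappa_2=EZ^2=\sum\rho_j^2$. Define the *critical rate*
$$r_c=2K'(\tfrac12)-2K(\tfrac12).\tag{12}$$
By convexity, $r_c\ge K'(\frac12)\ge C$.

### 4.2. A lower bound from a random code.

For $r<r_2$ we build the state sequence from a small random collection of words. The interior states of such words are partly predictable to anyone who knows the collection, so we must show that the procedure learns little about it.

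**Theorem 3.** Under (S), along any rate $r$ with $C<r<r_2$,
$$\limsup\mathcal E_{N,k}\le L\big(r-L(r)\big).$$

**Proof.** Put $x_0=r-L(r)$. Then $x_0>C$, and by (5),
$$x_0\le\tfrac12(r+\log\kappa_2)<\tfrac12(r_2+\log\kappa_2)=h_2 .$$
It suffices to prove $\limsup\mathcal E_{N,k}\le L(x)$ for each $x\in(x_0,h_2)$.

*A reduction.* The Lipschitz property gives $L(x_0)\ge\frac12L(r)$, and hence $\frac12(r-x)\le L(x)$. If some $q$ has $h_q\ge x$ and $a_q\le L(x)$, the result therefore follows from (7).

Suppose there is no such $q$. Since $a_q\to0$ as $q\to\infty$, we have $h_q<x$ for large $q$. By continuity there is a $q>2$ with
$$h_q=x,\qquad a_q>L(x).\tag{13}$$
Put $M=\lceil e^{kx}\rceil$ and $\delta=e^{-kL(x)}$. Let $\zeta\in(0,\frac12]$ attain $L(x)$, and put $\lambda=1/(1-\zeta)$.

*The states.* Draw a code $\mathcal C$ of $M$ independent uniform words $c_i=(u_i,\ell_i)\in\Theta^n\times\Theta$. Form $T=\lfloor N/2k\rfloor$ consecutive periods. Each consists of $k$ independent uniform states followed by an independently and uniformly chosen word of the code. All other states are independent and uniform. Given $\mathcal C$, the observations of each inserted word have density
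$$F=M^{-1}\sum_if_{c_i}.$$

*The envelope.* Let $v=s^0-s^1$. Every state is marginally uniform, so the expected envelope is at most
$$N\Psi(p)-\tfrac12E\int|bv|\,d\mu^n .$$
In $E[bv\mid\mathcal C]$, components outside the inserted words contribute $0$, since $pv=0$. Components inside a word but not at its end contribute a function of $u_1,\dots,u_M$ alone. The ends of the words contribute
$$\frac TM\sum_iv_{\ell_i}f_{u_i},$$
which has mean zero given the $u_i$.

For a constant $a$ and a mean zero variable $U$, we have $E|a+U|\ge\max\{|a|,E|U|-|a|\}\ge\frac12E|U|$. Consequently
$$E\int|bv|\,d\mu^n\ge\frac T{2M}\,E\Big|\sum_iv_{\ell_i}Z_i\Big|,\tag{14}$$
where the $Z_i$ are independent products of $n$ copies of $Z$, independent of the $\ell_i$.

Tilt the law of $Z$ by $Z^\lambda$. The tilted law has relative entropy $K'(\zeta)$, and under it $\log Z$ has mean $(1-\zeta)K'(\zeta)+K(\zeta)$. Approximating this law by a type shows that $Z_i$ takes a value $z_0$ with probability $\pi$, where
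$$z_0=e^{k[(1-\zeta)K'(\zeta)+K(\zeta)]+o(k)},\qquad\pi\ge e^{-kK'(\zeta)-o(k)}.$$
By conditional Jensen we may keep in (14) only the terms with $Z_i=z_0$. The inequality $E|U|\ge(EU^2)^{3/2}(EU^4)^{-1/2}$ then bounds the last expectation below by
$$cz_0\min\{M\pi,(M\pi)^{1/2}\}.$$
Either $K'(\zeta)=x$, or $\zeta=\frac12$ and $K'(\frac12)\le x$. In both cases this is at least $M\delta e^{-o(k)}$. Thus
$$E\int\Psi(b)\,d\mu^n\le N\Psi(p)-N\delta e^{-o(k)}.\tag{15}$$

*The information about the code.* Let $\mathcal D$ be the observations preceding a given inserted word. Let $\zeta_1\in(0,\frac12]$ attain $L(r)$, and put $\lambda_1=1/(1-\zeta_1)$. Use Jensen's inequality for the other $M-1$ words, and then $\log(1+y)\le y^a/a$ for $0<a\le1$. This gives
$$\begin{aligned}I(\mathcal C;\mathcal D)&\le T\,E\int F\log F\,d\mu^k\\&\le T\,E\int f_{c_1}\log(1+f_{c_1}/M)\,d\mu^k\le cNM^{1-\lambda_1}e^{k\lambda_1K(\zeta_1)}.\end{aligned}$$
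Since $(1-\zeta_1)r+K(\zeta_1)=x_0$,
$$I(\mathcal C;\mathcal D)\le\eta M,\qquad\eta=e^{-k(x-x_0)+o(k)}.\tag{16}$$

*The predictive density.* We show that
$$E\big\|E[F\mid\mathcal D]-1\big\|_1\le\delta e^{-ck}\tag{17}$$
for large $k$. Put $B=e^{k(x-x_0)/2}$. For $u\in\Theta^k$ write $f_u=\tilde f_u+f_u^\circ$, where $\tilde f_u=f_u1\{f_u\le e^{kx}\delta B\}$. Since $\int f_u^\lambda d\mu^k=\delta^\lambda e^{k(\lambda-1)x}$,
$$\|f_u^\circ\|_1\le\delta B^{1-\lambda},\qquad\|\tilde f_u\|_2^2\le M\delta^2B.\tag{18}$$
Define $\tilde F$ and $F^\circ$ correspondingly, and let $\tilde A$ be the operator with kernel $\tilde f$. By symmetry, all row and column averages of the kernel $f^\circ$ are at most $\delta$. The Schur test gives $\|A^{\otimes k}-\tilde A\|\le\delta$.

Let $\Pi$ project onto the $\psi_J$, for words $J$ of length $k$, with $\rho_J>\delta$. Decompose
$$F-1=(F^\circ-EF^\circ)+\Pi(\tilde F-E\tilde F)+(1-\Pi)(\tilde F-E\tilde F).$$
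The first term has expected $L_1$ norm at most $2\delta B^{1-\lambda}$. By (5) and (13), the second has expected squared $L_2$ norm at most
$$\frac1M\sum_{\rho_J>\delta}\|\tilde A^*\psi_J\|_2^2\le\frac4M\sum_{\rho_J>\delta}\rho_J^2\le\frac{4\delta^{2-q}}M\Big(\sum_j\rho_j^q\Big)^k\le4\delta^2e^{-kq(a_q-L(x))}.$$
Conditioning on $\mathcal D$ does not increase either bound.

For the third term, apply Lemma A1 to the vectors $(1-\Pi)\tilde f_{c_i}$. By (18) and $\|(1-\Pi)\tilde A\|\le2\delta$, its hypotheses hold with $\beta=2\delta B^{1/2}$ and $d=|\mathfrak X|^k$. The conditional expectation of the third term therefore has expected $L_2$ norm at most $c\delta(k\eta B)^{1/2}$. By (16), this proves (17).

*The risk of a procedure.* Let $p_\alpha$ be the conditional law of $\theta_\alpha$ given the earlier observations. The expected risk at stage $\alpha$ is at least $\Psi(p)-E\|p_\alpha-p\|_1$. Outside the inserted words, $p_\alpha=p$.

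At position $j$ of an inserted word, let $F_j$ be the marginal of $E[F\mid\mathcal D]$ on its first $j$ coordinates. Now $p_\alpha$ is the conditional mean of $t(X_\alpha)$, and $p=\int t\,d\mu$. Hence
$$E\|p_\alpha-p\|_1\le\tau E\|F_j-F_{j-1}\|_1\le2\tau E\big\|E[F\mid\mathcal D]-1\big\|_1 .$$
By (17), the total expected risk is at least $N\Psi(p)-2\tau N\delta e^{-ck}$. Comparison with (15) gives $R_{N,k}\ge N\delta e^{-o(k)}$. ∎

### 4.3. The exponent.

**Theorem 4.** Assume (S), and take limits along a rate $r>C$.

(i) If $r\ge r_c$, then $\mathcal E_{N,k}\to\mathcal E(r)$. Equivalently,
$$R_{N,k}=N^{1-\mathcal E(r)/r+o(1)}.$$
Moreover,
$$\mathcal E(r)=\begin{cases}\frac12(r-\log m),&r\ge r_0,\\ a_q,&r=r_q,\ 0\le q\le2,\\ \frac14\big(r-\log\sum_j\rho_j^2\big),&r_c\le r\le r_2.\end{cases}\tag{19}$$

(ii) If $C<r<r_c$, every limit point of $\mathcal E_{N,k}$ lies between $\mathcal E(r)$ and
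$$\min\big\{\tfrac98\mathcal E(r),\ \mathcal E(r)+0.023\,r\big\}.$$

**Proof.** The map $q\mapsto r_q$ is continuous. It is nonincreasing, since its derivative is $-(q+2)$ times the variance of $\log\rho_j$ under $w$. Corollary 1 therefore gives the exact exponent for every $r\ge r_2$, together with the first two lines of (19).

Let $r<r_2$. If $r\ge r_c$, then $L(r)=r/2-K(\frac12)$, and (12) gives
$$r-L(r)=r/2+K(\tfrac12)\ge K'(\tfrac12).$$
Hence $L(r-L(r))=\frac14(r-\log\kappa_2)\le\mathcal E(r)$. Theorems 1 and 3 complete the proof of (i).

For (ii), let $\zeta\in(0,\frac12]$ attain $L(r-L(r))$, and put $y=\zeta r-K(\zeta)$. Then $0\le y\le\zeta r$ and $y\le L(r)$. Taking $q=1/\zeta$ in (3), we find
$$\mathcal E(r)\ge\frac y{1+2\zeta},\qquad L(r-L(r))=y-\zeta L(r)\le(1-\zeta)y.$$
On $[0,\frac12]$ we have $(1-\zeta)(1+2\zeta)\le\frac98$ and $\zeta^2(1-2\zeta)/(1+2\zeta)<0.023$. Theorems 1 and 3 give (ii). ∎

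Since Theorem 1 is uniform in $S$, the same conclusions hold for the supremum of $R_{N,k}$ over all compact risk sets in $[0,1]^m$.

The square root law holds exactly on the range $r\ge r_0$. Indeed, the derivative at $q=0$ of the expression in (3) is $(r_0-r)/4$, so $\mathcal E(r)>\frac12(r-\log m)$ whenever $r<r_0$.

If $Z$ has only one nonzero value, then $K$ is linear and $r_c=C$. Part (i) then covers every $r>C$. This is the case for additive noise that is uniform on a subset of a finite group, provided its translates are linearly independent.

For binary observations flipped with probability $\epsilon\in(0,\frac12)$, the singular values are $1$ and $\rho=1-2\epsilon$. In bits,
$$r_0=1-\log_2\rho,\qquad r_c=2-2H_2\Big(\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2}\Big)-\log_2(1+\rho^2).$$
Taking $\epsilon=\frac14$ and $S=\{(0,1),(1,0)\}$ in (19) gives the table in the introduction.

## 5. ARBITRARY FAMILIES NEAR CAPACITY

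We return to the generality of §1. For $\theta\sim p$ and $X\sim P_\theta$, let $\iota_p=\log(f_\theta(X)/f_p(X))$. By linear independence, $E\iota_p$ is strictly concave in $p$, so it attains $C$ at a unique $p^*$. Put
$$V=\operatorname{Var}\iota_{p^*},\qquad\Delta=\Psi(p^*)-\sum_\theta p^*_\theta\Psi(\theta).$$
The number $V$ is the dispersion. The condition $\Delta>0$ says that knowledge of the state has some value under $p^*$.

**Theorem 5.** For every linearly independent family, $\mathcal E(r)>0$ when $r>C$. If $\Delta>0$, then $\liminf R_{N,k}/N>0$ along every rate $r<C$. If also $V>0$, then the lower and upper limits of $\mathcal E_{N,k}$ along rate $r$ are both
$$(1+o(1))\frac{(r-C)^2}{2V}\qquad\text{as }r\downarrow C.$$

**Proof.** Let $q\ge2$, $\zeta=1/q$ and $\lambda=1/(1-\zeta)$. Jensen's inequality under the density $f_p$ gives
$$\int\Big(\sum p_\theta f_\theta^\lambda\Big)^{1/\lambda}d\mu\le\big(Ee^{(\lambda-1)\iota_p}\big)^{1/\lambda}.$$
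We have $Ee^{\iota_p}\le m$ and $Ee^{-\iota_p}\le1$. The logarithm of the right side is therefore
$$\zeta E\iota_p+\tfrac12\zeta^2\operatorname{Var}\iota_p+O(\zeta^3),$$
uniformly in $p$. The mean and variance are continuous in $p$ by bounded convergence. Since $p^*$ is unique,
$$\zeta\log\kappa_{1/\zeta}\le\zeta C+\tfrac12\zeta^2V+o(\zeta^2).$$
Thus $\mathcal E(r)>0$ for $r>C$. When $V>0$, the choice $\zeta=(r-C)/V$ gives $\mathcal E(r)\ge(1-o(1))(r-C)^2/2V$, and Theorem 1 applies.

For the other direction we use threshold decoding, as in Shannon (1957). Subtract $\Psi(\theta)$ from the $\theta$ coordinate of every risk point. This leaves the regret unchanged and makes $\Psi(p^*)=\Delta$. Draw all states independently from $p^*$, so that every procedure has expected total risk at least $N\Delta$.

Put $\gamma=2N/\Delta$. Say that an index $\alpha'\in\{1,\dots,N\}$ *matches* $y$ if $f_{u_{\alpha'}}(y)>\gamma f_{p^*}^n(y)$. Let the comparison rule use $\sigma(\theta_{\alpha'})$ for the first matching index, and $\sigma(p^*)$ if there is none. The probability $\pi$ that $\alpha$ matches $Y_\alpha$ is the probability that a sum of $n$ independent copies of $\iota_{p^*}$ exceeds $\log\gamma$.

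If $|\alpha'-\alpha|\ge n$, then $u_{\alpha'}$ is independent of $Y_\alpha$, and a change of measure bounds the probability of a match by $\pi/\gamma$. For $d=\alpha'-\alpha$ with $0<|d|<n$,
$$E\prod_{i=\alpha-n}^{\alpha-1}\frac{f_{\theta_{i+d}}(X_i)}{f_{p^*}(X_i)}=1 .$$
To see this, integrate out $\theta_{i+d}$ one factor at a time, starting from the largest $i$ if $d>0$ and from the smallest if $d<0$. By Markov's inequality, such an index matches with probability at most $1/\gamma$.

Since $\theta_\alpha$ is independent of $(u_\alpha,Y_\alpha)$, the comparison rule has expected risk at most $(1-\pi)\Delta+(N\pi+2k)/\gamma$ at each component. Therefore
$$R_{N,k}/N\ge\Delta\big(\pi/2-k/N\big).\tag{20}$$
For $r<C$ we have $\pi\to1$. For $V>0$ and $r$ slightly above $C$, Cramér's theorem gives $\pi=e^{-kJ(r)+o(k)}$ with $J(r)\sim(r-C)^2/2V$. There $J(r)<r$, so $k/N$ is negligible in (20). ∎

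## APPENDIX

### A.1. Predicting an average from limited information.

The use of the variational formula for relative entropy below follows Xu and Raginsky (2017).

**Lemma A1.** Let $x_1,\dots,x_M$ be independent, identically distributed, finitely valued vectors in a $d$-dimensional Euclidean space, with average $\bar x$. Suppose that $\|x_i\|^2\le M\beta^2$ and that $E\langle x_i,h\rangle^2\le\beta^2$ for every unit vector $h$. If $I(x_1,\dots,x_M;\mathcal D)\le\eta M$, then
$$E\big\|E[\bar x\mid\mathcal D]-E\bar x\big\|\le2\beta\big(2\eta(4+\log d)\big)^{1/2}.$$

**Proof.** The left side equals $E\langle\bar x-E\bar x,h\rangle$ for a unit vector $h$ determined by $\mathcal D$. For $\ell>0$, let $[y]$ be the point of $[-\ell,\ell]$ nearest to $y$, so that $|y-[y]|\le y^2/\ell$. For a fixed unit vector $h$ put
$$U(h)=\frac1{2\ell}\sum_i\big([\langle x_i,h\rangle]-E[\langle x_i,h\rangle]\big).$$
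Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\log Ee^{U(h)}\le M\beta^2/4\ell^2$. Apply the variational formula to the joint law of the vectors and $\mathcal D$, with the product of the marginals as reference. This gives
$$EU(h(\mathcal D))\le\eta M+M\beta^2/4\ell^2 .$$
The truncated terms therefore contribute at most $2\eta\ell+\beta^2/2\ell$.

The remainders contribute at most
$$\frac1\ell\Big(E\Big\|\frac1M\sum_ix_ix_i'\Big\|+\beta^2\Big).$$
For independent nonnegative definite $d\times d$ matrices $B_i$ with $\|B_i\|\le a$, the matrix Chernoff inequality (Tropp (2015), Theorem 5.1.1) states that
$$E\Big\|\sum B_i\Big\|\le(e-1)\Big\|\sum EB_i\Big\|+a\log d .$$
With $a=M\beta^2$, the two contributions total at most $2\eta\ell+\beta^2(4+\log d)/\ell$. Minimize over $\ell$. ∎
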